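# When Does a Certain Model Exist? Short Proofs for Linear Regression and Linear SVM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model is *certain* if it minimizes the training loss however the missing data are filled in. Zhen, Chabada, and Termehchy gave conditions for such a model to exist in linear regression and soft-margin linear SVM, where labels are known and missing features may take any real value. We give shorter proofs of both characterizations. For regression, the conditions are the coefficients of one quadratic polynomial. For SVM, two comparisons of loss values replace the subgradient argument and its case analysis. The original SVM statement needs one correction, from a strict margin inequality to a weak one. We prove the corrected statement and identify exactly what the strict version characterizes.

## CCS CONCEPTS

• **Information systems** → **Data cleaning**.

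## KEYWORDS

missing data, certain models, least squares, support vector machines

## 1 INTRODUCTION

Recovering the missing values of a training set takes time and expertise. This effort is wasted if one model is optimal whatever the values turn out to be. Zhen, Chabada, and Termehchy [6] call such a model *certain*. Their two theorems, one for linear regression and one for SVM, decide whether a certain model exists after a single training run.

The simplest proofs we know appear in the follow-up paper [5]. For regression, that paper first proves a lemma on the coefficients of incomplete features and then derives the conditions by contradiction. For SVM, it works with the subgradient of the loss and separates cases according to whether an incomplete example lies on the margin.

Our goal is to remove these intermediate steps. A certain model must be optimal for every way of filling in the data, so we may test it on whichever ways are easiest to analyze.

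**Example 1.1.** *Consider regression on the examples $(1,1)$, $(1,1)$, $(2,\text{null})$ with labels $0,2,2$. The first two examples force a squared loss of at least $2$. The model $(1,0)$ attains this loss whatever the missing value $s$ is, so it is certain. Now change the last label to $5$. For each $s\neq2$, loss $2$ is still attainable, but only with $w_2=3/(s-2)$. Varying one entry thus rules out every model.*

Our contributions are as follows:

- We prove the regression theorem [6, Theorem 4.1] in full, with no rank assumption, from one identity (Section 4).
- We prove the SVM theorem [6, Theorem 5.1], with "$>1$" corrected to "$\ge1$", without subgradients or case analysis. A two-example training set shows that the correction is necessary (Section 5).
- We show that the regression argument needs only three candidate values per missing entry, chosen independently. The SVM argument extends to nonnegative, unbounded losses that attain zero, provided the rest of the objective is continuous (Section 6).

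Section 8 compares the proofs with the earlier ones.

## 2 BACKGROUND

We keep the setting of [6] and most of its notation.

### 2.1 Supervised Learning

**Training set.** The $n\times d$ feature matrix $\mathbf X$ has entries $X_{ij}$ and rows $\mathbf e_1^T,\dots,\mathbf e_n^T$. The labels form a vector $\mathbf y\in\mathbb R^n$. A model is a vector $\mathbf w\in\mathbb R^d$.

**Normal equations.** We use the following standard fact about orthogonal projection. For any real matrix $\mathbf A$, a vector $\mathbf w$ minimizes $\|\mathbf A\mathbf w-\mathbf y\|_2^2$ if and only if the *residue* $\mathbf A\mathbf w-\mathbf y$ is orthogonal to every column of $\mathbf A$. Minimizers exist, and they all have the same residue.

### 2.2 Missing Values and Repairs

**Missing values.** Let $MVX$ be the set of positions $(i,j)$ at which $X_{ij}$ is *null*. Let $I$ and $J$ be the sets of row and column indices that occur in $MVX$. We call these rows and columns *incomplete*. As in both theorems of [6], all labels are known.

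**Definition 1.** *A repair $\mathbf X^r$ is a matrix obtained from $\mathbf X$ by writing an arbitrary real number in each position of $MVX$.*

We write $\mathbf e_i^r$ for the $i$th example of $\mathbf X^r$, and $L_r(\mathbf w)$ for the training loss of $\mathbf w$ on $(\mathbf X^r,\mathbf y)$.

## 3 CERTAIN MODELS

**Definition 2** ([6]). *A model $\mathbf w$ is certain if*

$$L_r(\mathbf w)\le L_r(\mathbf v)\quad\text{for every repair }\mathbf X^r\text{ and every }\mathbf v\in\mathbb R^d. \tag{1}$$

A repair may have several optimal models. The definition asks only that one of them be common to all repairs.

## 4 CERTAIN MODELS FOR LINEAR REGRESSION

Here $L_r(\mathbf w)=\|\mathbf X^r\mathbf w-\mathbf y\|_2^2$. Intuitively, changing one missing entry moves both its column and the residue along straight lines. Their inner product is therefore a quadratic, which must vanish identically for a certain model.

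Let $\mathbf C$ consist of the complete columns of $\mathbf X$. Let $\mathbf w_C^*$ be any least-squares fit of $\mathbf y$ on $\mathbf C$, and let $\mathbf t=\mathbf C\mathbf w_C^*-\mathbf y$ be its residue. If there is no complete column, then $\mathbf t=-\mathbf y$.

**Theorem 4.1** ([6]). *Linear regression has a certain model if and only if every $j\in J$ satisfies:*

1. *$t_i=0$ for all $i$ with $(i,j)\in MVX$;*
2. *$\sum_{i:\,(i,j)\notin MVX}X_{ij}\,t_i=0$.*

*Proof.* Suppose $\mathbf w$ is certain. Let $\mathbf Z$, with columns $\mathbf z_j$, be the repair that fills every missing entry with $0$, and put $\boldsymbol\rho=\mathbf Z\mathbf w-\mathbf y$. Take any $(i,j)\in MVX$ and change that entry from $0$ to $s$. Column $j$ becomes $\mathbf z_j+s\mathbf u_i$ and the residue becomes $\boldsymbol\rho+sw_j\mathbf u_i$, where $\mathbf u_i$ is the $i$th unit vector. Since $Z_{ij}=0$, the normal equations give

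$$0=(\mathbf z_j+s\mathbf u_i)^T(\boldsymbol\rho+sw_j\mathbf u_i)=w_j\,s^2+\rho_i\,s+\mathbf z_j^T\boldsymbol\rho\qquad\text{for all }s. \tag{2}$$

So all three coefficients vanish. The leading coefficients show that $\mathbf w$ uses only the columns of $\mathbf C$. Being optimal for $\mathbf Z$, it is then a least-squares fit on $\mathbf C$, so $\boldsymbol\rho=\mathbf t$. The other two coefficients now give conditions 1 and 2.

Conversely, suppose the conditions hold, and extend $\mathbf w_C^*$ by zeros on $J$. This model has residue $\mathbf t$ in every repair. The vector $\mathbf t$ is orthogonal to the complete columns by the normal equations, and to every repair of an incomplete column by conditions 1 and 2. Hence the model is optimal for every repair. ∎

The proof also justifies the algorithm of [6]: fit on $\mathbf C$, test the two conditions, and pad the fit with zeros if they hold.

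## 5 CERTAIN MODELS FOR SVM

Now $y_i\in\{-1,1\}$. We use the soft-margin objective with parameter $\gamma>0$, whose hinge term appears in [6] and which is written out in full in [5]. We separate the part that no repair can affect:

$$L_D(\mathbf w)=\tfrac12\|\mathbf w\|_2^2+\gamma\sum_{i\notin I}\max\{0,\,1-y_i\mathbf w^T\mathbf e_i\},$$

$$L_r(\mathbf w)=L_D(\mathbf w)+\gamma\sum_{i\in I}\max\{0,\,1-y_i\mathbf w^T\mathbf e_i^r\}.$$

The function $L_D$ is continuous, strictly convex, and at least $\frac12\|\mathbf w\|_2^2$. It therefore has a unique minimizer $\mathbf w^*$. This is the SVM trained on the complete examples, called $\mathbf w_D^*$ in [6].

Intuitively, almost every competing model has a repair in which it pays nothing for the incomplete examples. A certain model must do as well as all of these competitors, so it cannot pay anything for those examples either.

**Theorem 5.1** ([6], corrected). *The soft-margin linear SVM has a certain model if and only if:*

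1. *$w_j^*=0$ for all $j\in J$;*
2. *$y_i\sum_{j\notin J}w_j^*X_{ij}\ge1$ for all $i\in I$.*

*In that case $\mathbf w^*$ is the only certain model.*

*Proof.* Suppose $\mathbf w$ is certain. First compare it with the zero model: $L_r(\mathbf w)\le L_r(\mathbf 0)=\gamma n$ in every repair. If $w_j\neq0$ for some $(i,j)\in MVX$, varying that entry would make the $i$th hinge loss arbitrarily large. So $w_j=0$ for all $j\in J$. Thus $L_r(\mathbf w)=L_D(\mathbf w)+H$ in every repair, where

$$H=\gamma\sum_{i\in I}\max\Big\{0,\,1-y_i\sum_{j\notin J}w_jX_{ij}\Big\}\ge0 .$$

Next compare $\mathbf w$ with any $\mathbf v$ that has no zero coordinate. Each incomplete example has a missing entry of its own, so some repair satisfies $\mathbf v^T\mathbf e_i^r=y_i$ for all $i\in I$. In this repair $L_r(\mathbf v)=L_D(\mathbf v)$, so (1) gives $L_D(\mathbf w)+H\le L_D(\mathbf v)$. Such vectors $\mathbf v$ are dense in $\mathbb R^d$, and letting $\mathbf v\to\mathbf w^*$ yields

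$$L_D(\mathbf w)+H\le L_D(\mathbf w^*). \tag{3}$$

As $\mathbf w^*$ is the unique minimizer of $L_D$, this forces $\mathbf w=\mathbf w^*$ and $H=0$. Conditions 1 and 2 follow.

Conversely, under the two conditions $\mathbf w^*$ has zero hinge loss on every repair of every incomplete example. Hence $L_r(\mathbf w^*)=L_D(\mathbf w^*)\le L_D(\mathbf v)\le L_r(\mathbf v)$ for every repair and every $\mathbf v$. ∎

In [6], condition 2 is printed with "$>1$". The "if" direction of that statement follows from Theorem 5.1. Its "only if" direction is false.

**Example 5.2.** *Let $\gamma=1$. Take $\mathbf e_1=(1,0)$ with $y_1=1$, and $\mathbf e_2=(-1,\text{null})$ with $y_2=-1$. For every repair and every $\mathbf v$,*

$$L_r(\mathbf v)\ge L_D(\mathbf v)\ge\tfrac12\|\mathbf v\|_2^2+1-v_1=\tfrac12(v_1-1)^2+\tfrac12v_2^2+\tfrac12\ge\tfrac12 .$$

*Equality holds throughout at $(1,0)$. So $\mathbf w^*=(1,0)$ is certain, although the sum in condition 2 equals $1$.*

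This boundary case is already recognized in [5, Section 5.1], where it is treated separately. The strict inequality describes a slightly stronger property, which is the one that [6] explains in words. Following [5], call an example a *support vector* if its margin $y_i\mathbf w^T\mathbf e_i^r$ is at most $1$.

**Corollary 5.3.** *Conditions 1 and 2 hold with "$>1$" if and only if there is a certain model for which no incomplete example is a support vector in any repair.*

*Proof.* By Theorem 5.1, either side implies that $\mathbf w^*$ is the only certain model and vanishes on $J$. The margin of an example $i\in I$ then equals the left side of condition 2 in every repair. ∎

## 6 LESSONS LEARNED

Each proof uses less than its theorem assumes. The regression proof needs only that a quadratic with three roots is zero. It therefore also covers features with a known range, such as percentages.

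**Proposition 6.1.** *Theorem 4.1 remains true if each missing entry is restricted, independently of the others, to its own set of at least three real numbers.*

*Proof.* Sufficiency is unchanged. For necessity, let $\mathbf Z$ be any allowed repair and add $s$ to its entry $(i,j)\in MVX$. The polynomial in (2) becomes

$$w_js^2+(\rho_i+w_jZ_{ij})s+\mathbf z_j^T\boldsymbol\rho .$$

It has at least three roots, so $w_j=\rho_i=\mathbf z_j^T\boldsymbol\rho=0$. As before $\boldsymbol\rho=\mathbf t$, which gives condition 1. The missing positions then contribute nothing to $\mathbf z_j^T\mathbf t=0$, which gives condition 2. ∎

Two values are not enough, as a reduced form of an example of Li [3, Proposition 2.1] shows. Take the single column $(1,\text{null})^T$, labels $(1,0)^T$, and allowed values $\pm1$. The model $w=\frac12$ is optimal for both repairs, yet $\mathbf t=(-1,0)^T$ violates condition 2.

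The SVM theorem does not extend to bounded ranges. Take $\gamma=1$ and two positive examples with a single feature, one equal to $1$ and the other missing with range $[2,3]$. Then $w=1$ is optimal for all allowed repairs, although condition 1 fails. On the other hand, the SVM proof uses very little about the loss.

**Proposition 6.2.** *Let missing entries range over $\mathbb R$, and let $L_r(\mathbf w)=F(\mathbf w)+\sum_{i\in I}\ell_i(\mathbf w^T\mathbf e_i^r)$. Assume that $F:\mathbb R^d\to\mathbb R$ is continuous and independent of the repair, and that each $\ell_i:\mathbb R\to[0,\infty)$ is unbounded and attains $0$. Then $\mathbf w$ is certain if and only if it minimizes $F$, vanishes on $J$, and satisfies*

$$H:=\sum_{i\in I}\ell_i\Big(\sum_{j\notin J}w_jX_{ij}\Big)=0 .$$

*Proof.* Let $\mathbf w$ be certain. Then $L_r(\mathbf w)$ is bounded above by $L_r(\mathbf 0)$, which does not depend on the repair. Since each $\ell_i$ is nonnegative and unbounded, $\mathbf w$ vanishes on $J$. For $\mathbf v$ with no zero coordinate, choose a repair that makes each $\mathbf v^T\mathbf e_i^r$, $i\in I$, a zero of $\ell_i$. This gives $F(\mathbf w)+H\le F(\mathbf v)$, which extends to all $\mathbf v$ by continuity. So $\mathbf w$ minimizes $F$, and taking $\mathbf v=\mathbf w$ gives $H=0$. Conversely, the three conditions give $L_r(\mathbf w)=F(\mathbf w)\le F(\mathbf v)\le L_r(\mathbf v)$. ∎

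This covers least squares, ridge regression, and the lasso. It also covers SVM with an unpenalized intercept, represented by a complete column of ones.

## 7 RELATED WORK

**Certain models.** The definition, the two characterizations, and the resulting algorithms are due to Zhen, Chabada, and Termehchy [6]. The closest proofs are those of Zhen et al. [5]. The observation that a certain model gives incomplete features zero weight comes from these papers. Our use of the normal equations, and the easy converse in Theorem 4.1, are the same as in [5]. Our contribution lies in the two necessity arguments.

**DLearn and CPClean.** Learning without cleaning was studied earlier for relational models [4] and nearest-neighbor classifiers [2]. We use no results from these works.

**Uncertain inputs in regression.** Zorro [7] treats the regression gradient as a polynomial in the uncertain entries in order to enclose all possible optimal models. Li [3] bounds the worst-case regret of a ridge model over interval-valued data. Equation (2) shares the polynomial viewpoint of [7], but restricts it to one entry and reads off the coefficients.

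**Uncertain inputs in SVM.** Bi and Zhang [1] train classifiers while letting uncertain inputs move in the model's favor. Our second comparison applies the same idea to the competitor $\mathbf v$, as a step in a proof.

## 8 COMPARISON WITH EARLIER PROOFS

The paper [6] defers its proofs to a technical report, which we have not consulted. We compare with the later treatment in the arXiv version of [5].

### 8.1 Linear regression

The proof in [5, Section 4.1] establishes necessity in two stages. A lemma splits the gradient into a sum over observed entries and a sum over missing entries, and obtains $w_j=0$ by requiring the second sum to vanish by itself. An argument by contradiction then gives the two conditions. The separation in the first stage calls for justification, since the first sum can also depend on missing values in other columns.

Equation (2) replaces both stages. Its three coefficients are the lemma, condition 1, and condition 2. Only one entry varies, so there are no sums to separate.

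### 8.2 SVM

The saving is larger here. We compare only with the statement and setup of the opening lemma of [5, Section 5.1], which already involve:

- the subgradient optimality condition for the hinge loss;
- a multiplier in $[0,1]$ for each example on the margin;
- two cases, according to whether an incomplete example has margin exactly $1$;
- an argument by contradiction with two separate sub-assumptions.

Our proof of the whole theorem needs none of these. It applies Definition 2 twice and takes one limit. Convexity enters only through the uniqueness of $\mathbf w^*$, and examples on the margin need no special treatment.

## 9 CONCLUSION

Both characterizations of certain models follow from testing a model on a few convenient repairs. For linear regression, varying one entry produces a quadratic whose coefficients are the required conditions. For soft-margin linear SVM with unrestricted missing values, comparison with the zero model and with models near $\mathbf w^*$ gives the characterization, with its margin condition corrected to a weak inequality.
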